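# The Price of Full Symmetry in Online PCA Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rule for principal component analysis (PCA) is fully symmetric if all units perform the same computation, with neither deflation nor distinct weight factors. Möller (2020a) derived such rules in averaged form, where the covariance matrix is given. Their online form, which sees one data vector per step, was left open. Online rules which distinguish their units reach a mean squared eigenvector error of order $1/t$ after $t$ steps.

Here we determine what full symmetry costs. We consider all online rules which store only an orthonormal weight matrix and respect rotations of the input and signed permutations of the units. The rules may be nonlinear, randomized and time-dependent. For explicit data distributions we prove a trade-off: an eigenvector error $\varepsilon$ can only be reached after a subspace error of order $1/\varepsilon$ has been accumulated. With $m$ units in dimension $n$ and $1<m<n$, no such rule therefore converges faster than $t^{-1/2}$. We construct a rule which attains this rate for every bounded distribution with distinct principal eigenvalues. Its slow dynamics is a gradient ascent on Möller's objective function. For $m=n$, no rule learns anything on our distributions: the weights stay exactly uniformly distributed. A second data vector per step restores the rate $1/t$.

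## 1 Introduction

Neural PCA rules traditionally tell their units apart. Hierarchical networks arrange them in a chain (Sanger, 1989), and weighted networks give each unit its own fixed factor (Oja et al., 1992; Xu, 1993). Oja's subspace rule treats all units alike, but its averaged form only finds the principal subspace (Oja, 1989).

Möller (2020a) showed that the objective function

$$J(W)=\tfrac14\sum_{j=1}^m (w_j^TCw_j)^2 \tag{1}$$

has its local maxima on the Stiefel manifold exactly at the principal eigenvectors, in any order, and derived fully symmetric rules from it. That work suggests obtaining online rules by substituting $xx^T$ for $C$, but does not analyze them. It also reports slow convergence for close eigenvalues, which a modified objective function mitigates (Möller, 2020b). This raises a question which does not depend on the choice of objective: can identical units learn eigenvectors from a data stream as well as distinguishable units can?

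For a single unit and for the principal subspace, the online rate is $1/t$ (Balsubramani et al., 2013; Liang, 2021). For $m=n$, Li and Feng (2026) prove global convergence of a deterministic ascent on (1). They also give a stochastic $1/t$ bound, assuming among other things that the sampling error of the update is centered. Equivariance has been used to prove lower bounds in supervised learning (Abbe and Boix-Adserà, 2022; Warmuth et al., 2024). Equivariance alone is no obstacle here, since batch PCA has all the symmetries in question. The obstacle comes from combining symmetry with the absence of further memory.

We show that the answer is negative and find the exact rate. The main result is a lower bound for the whole class of fully symmetric online rules, with no assumption on smoothness, step sizes or learning rates.

Two known ideas enter the proofs. Describing a noisy iteration through the limit map of its averaged flow goes back to Katzenberger (1991) and was applied to stochastic gradient descent by Li et al. (2022). Pashakhanloo (2025) computed, in a diffusion approximation, the rotational diffusion which subspace fluctuations induce in Oja's subspace rule. We show that every fully symmetric rule suffers from such a diffusion.

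Section 4 defines the class of rules and states the results. Section 5 treats $m=n$. Section 6 constructs an invariant of the subspace flow, which is used for the lower bound in section 7 and for the matching rule in section 8. Two general lemmata are proved in the appendix.

## 2 Abbreviations

**PCA:** principal component analysis, the estimation of the individual principal eigenvectors.

**N2S:** Möller's rule $\dot W=CWD-WDW^TCW$ with $D=\operatorname{dg}\{W^TCW\}$, where $\operatorname{dg}$ keeps the diagonal of a matrix.

## 3 Notation

The data vectors $x_0,x_1,\ldots\in\mathbb R^n$ are independent and identically distributed with mean zero. Their covariance matrix $C$ has eigenvalues $\lambda_1>\dots>\lambda_m>\lambda_{m+1}\ge\dots\ge\lambda_n$. All rules below commute with rotations of the input, so we take $C$ diagonal. The principal eigenvectors are then the columns of $\bar W=\binom{I_m}{0}$.

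The weight matrix $W=(w_1,\dots,w_m)$ lies on the Stiefel manifold $\mathrm{St}=\{W\in\mathbb R^{n\times m}:W^TW=I_m\}$. The group of signed $m\times m$ permutation matrices is $\mathcal P$, and $|\cdot|$ is the Euclidean or Frobenius norm. The *eigenvector error* and the *subspace error* are

$$L(W)=\min_{P\in\mathcal P}|W-\bar WP|^2,\qquad S(W)=|(I-\bar W\bar W^T)W|^2\le L(W).$$

We put $L_t=\mathbb E L(W_t)$ and $S_t=\mathbb E S(W_t)$. The symbol $\mathbb E_t$ denotes expectation given the past up to time $t$.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$, and $a\asymp b$ if also $b\lesssim a$. In section 7, these constants depend only on $m$ and the data distribution, never on the rule or on time.

## 4 Fully Symmetric Online Rules

### 4.1 Definition

An *online rule* is a sequence of Markov kernels $k_t$. It starts from a uniformly distributed $W_0\in\mathrm{St}$ and draws $W_{t+1}\in\mathrm{St}$ from $k_t(W_t,x_t)$. It is *fully symmetric* if, for all $Q\in O(n)$ and $P\in\mathcal P$,

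$$W'\sim k_t(W,x)\quad\Longrightarrow\quad QW'P\sim k_t(QWP,Qx). \tag{2}$$

Thus the rule has no preferred unit, no preferred sign of a weight vector, and no preferred input direction. The last condition matters because a fixed input direction could be used to label the units. The kernels may depend on the eigenvalues of $C$ and on the time horizon.

The class contains all rules which Möller derives from (1), after $C$ is replaced by $xx^T$ and the exact back-projection $W\mapsto W(W^TW)^{-1/2}$ is applied. It also contains Oja's subspace rule with this back-projection and any odd output nonlinearity.

### 4.2 Results

Let $H$ be a diagonal matrix with trace zero and strictly decreasing diagonal entries in $[-\frac12,\frac12]$. Let $\mu_H$ be the distribution with density $1+x^THx$ relative to the uniform distribution on the unit sphere. Its covariance matrix

$$C=\frac1nI+\frac{2}{n(n+2)}H$$

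has distinct positive eigenvalues.

**Theorem 1.** *Let $2\le m\le n$ and let the data have distribution $\mu_H$. There is a constant $c=c(m,H)>0$ such that every fully symmetric online rule satisfies, for every $T$,*

$$L_T\Big(1+\sum_{t<T}S_t\Big)\ge c. \tag{3}$$

*If $m=n$, then $W_T$ is uniformly distributed for every $T$.*

By (3), the numbers $\Sigma_T=1+\sum_{t<T}L_t$ satisfy $\Sigma_{T+1}^2\ge\Sigma_T^2+2c$. Hence

$$\sum_{t<T}L_t\ge\sqrt{2cT}-1,\qquad \limsup_{t\to\infty}\sqrt t\,L_t\ge\sqrt{c/2}.$$

A rule which learns the subspace at the usual rate $S_t=O(1/t)$ does much worse: (3) gives $L_T\gtrsim1/\log T$.

**Theorem 2.** *Let $2\le m<n$ and let the data have any distribution with $|x|\le1$ and $\lambda_1>\dots>\lambda_m>\lambda_{m+1}$. There is a $\gamma_0$, depending only on $m$ and the eigenvalues, such that the fully symmetric rule of section 8.1, with learning rate $\gamma/\sqrt{t+1}$ and any $\gamma\ge\gamma_0$, satisfies $L_t=O(t^{-1/2})$.*

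The resulting worst-case rates are as follows.

| rule | units | error $L_t$ | reference |
|---|---|---|---|
| fully symmetric | $m=1$ | $O(1/t)$ | known |
| fully symmetric | $1<m<n$ | $t^{-1/2}$, optimal | Theorems 1, 2 |
| fully symmetric | $m=n\ge2$ | no decay | Theorem 1 |
| fully symmetric, two vectors per step | any | $O(1/t)$ | section 8.4 |
| fixed weight factors | any | $O(1/t)$ | section 8.4 |

## 5 Special Case $m=n$

### 5.1 Invariance of the Uniform Distribution

In this section a step may read a block $X\in\mathbb R^{n\times b}$, with $X$ in place of $x$ in (2). Suppose that the blocks are independent and have density $1+\operatorname{tr}\{HM(X)\}$ relative to a rotation-invariant distribution $\mu_0$. Here $\operatorname{tr}H=0$, and $M$ is a bounded matrix function with $M(QX)=QM(X)Q^T$. The distribution $\mu_H$ is the case $M(x)=xx^T$.

Let $\kappa$ be the joint distribution of $X\sim\mu_0$ and $Y\sim k_t(I,X)$. By (2), $\kappa$ is invariant under $(X,Y)\mapsto(PX,PYP^T)$. The matrix $\bar M=\int Y^TM(X)Y\,d\kappa$ therefore commutes with all $P\in\mathcal P$, so it is a multiple of $I$.

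Let $W_t$ be uniform. For bounded $f$, condition (2) and the substitution $Q'=QY$ give

$$\begin{aligned}\mathbb Ef(W_{t+1})&=\iint f(QY)\,\big(1+\operatorname{tr}\{HQM(X)Q^T\}\big)\,dQ\,d\kappa\\&=\int f(Q')\,\big(1+\operatorname{tr}\{HQ'\bar MQ'^T\}\big)\,dQ'=\int f(Q')\,dQ'.\end{aligned}$$

By induction, all $W_t$ are uniform. This proves Theorem 1 for $m=n$.

### 5.2 Gaussian Data with Close Eigenvalues

**Corollary.** *Let $m=n$ and let each step read $b$ Gaussian vectors with $C=(I-2H)^{-1}$, where $\operatorname{tr}H=0$ and $\delta=|H|\le\frac14$. For every fully symmetric rule, the total variation distance of $W_T$ from the uniform distribution is at most $K_n\sqrt T\,b\,\delta^2$.*

*Proof.* We may assume that $b\delta^2$ is small. Let $\mu_0$ be standard Gaussian, $M_0=XX^T-bI$ and $q=\operatorname{tr}\{HM_0\}$. The density of a block is $f=\exp(q+O(b\delta^2))$, where the error term is a constant.

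Section 5.1 applies to $f'=1+q\,\mathbf 1\{\delta|M_0|\le\frac12\}\ge\frac12$. The variable $|M_0|/\sqrt b$ has an exponential moment bounded uniformly in $b$. Taylor's formula thus gives $\int(f-1-q)^2d\mu_0\lesssim b^2\delta^4$. Moreover $|1+q-f'|\le2\delta^2|M_0|^2$.

The squared Hellinger distance of $f$ and $f'$ is therefore $O(b^2\delta^4)$. It is subadditive over the $T$ blocks, and its square root bounds the total variation distance. ∎

Such a network needs at least of order $1/(b\delta^4)$ data vectors. Batch PCA needs of order $\delta^{-2}$ when the gaps are of order $\delta$. The slowdown observed by Möller thus has an online counterpart which no change of objective function removes.

## 6 An Invariant of the Subspace Flow

From now on $2\le m<n$, except in section 8.4. Indices $i,j,l$ run over $1,\dots,m$, and $k$ runs over $m+1,\dots,n$. We put $g_{ki}=\lambda_i-\lambda_k>0$.

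Every $W\in\mathrm{St}$ with invertible upper block is uniquely of the form

$$W=\Psi(Z)\,U,\qquad \Psi(Z)=\binom{I}{Z}(I+Z^TZ)^{-1/2},\qquad U\in O(m).$$

We call $Z=(Z_{ki})$ the *tilt*. For $|Z|\le1$ we have $S(W)\asymp|Z|^2$.

A velocity is *horizontal* if $W^T\dot W=0$. Expanding $\Psi$ shows that this means

$$\dot U=-\Psi^T\dot\Psi\,U=-\tfrac12\big(Z^T\dot Z-\dot Z^TZ\big)U+O(|Z|^3|\dot Z|). \tag{4}$$

Oja's subspace flow $\dot W=(I-WW^T)CW$ is horizontal and satisfies $\dot Z_{ki}=-g_{ki}Z_{ki}$. Along it, (4) is a linear equation for $U$. Its coefficients decay exponentially, together with all their derivatives with respect to the initial tilt. Hence $U$ converges to a limit

$$\Pi(W)=R(Z)\,U,$$

where $R(Z)\in O(m)$ is smooth and even in $Z$. Integration of (4) gives

$$R(Z)_{il}=\delta_{il}-\frac12\sum_k\frac{\lambda_i-\lambda_l}{g_{ki}+g_{kl}}Z_{ki}Z_{kl}+O(|Z|^4). \tag{5}$$

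By construction, $\Pi$ is constant along the subspace flow. It satisfies $\Pi(WU')=\Pi(W)U'$ for $U'\in O(m)$. For a diagonal sign matrix $\Xi$ with upper block $\Xi_1$, it satisfies $\Pi(\Xi W)=\Xi_1\Pi(W)$.

For an arbitrary horizontal velocity, (4) and (5) yield

$$(\dot\Pi\,U^T)_{il}=\sum_k\frac{g_{kl}\dot Z_{ki}Z_{kl}-g_{ki}Z_{ki}\dot Z_{kl}}{g_{ki}+g_{kl}}+O(|Z|^3|\dot Z|). \tag{6}$$

Since $m\ge2$, every entry of $Z$ appears in (6) as a coefficient, with a nonzero factor. For small $Z$, the horizontal derivative of $\Pi$ therefore has norm $\asymp|Z|$.

## 7 Lower Bound for $m<n$

### 7.1 Introduction

The proof has the following plan.

1. By symmetry, the mean of a small step is a multiple of the subspace flow. To first order it leaves $\Pi$ unchanged.
2. By (6), the fluctuation of the step disturbs $\Pi$ in proportion to the tilt.
3. We choose a final time window in which the rule is so little active that this disturbance cannot be undone.
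4. Any tilt created in the window must be removed again. Doing so quickly costs eigenvector error, and doing so slowly costs subspace error.

A general rule may run the flow backwards and may make rare large steps. We handle the first possibility by time-dependent weights and the second by a separate estimate. The horizon $T$ is fixed throughout. A small parameter $\rho>0$ is chosen depending only on $m$ and $H$; implied constants do not depend on $\rho$.

### 7.2 Preparatory Computations

**Transition law.** Let $w_t$ be the class of $W_t$ in the compact manifold $\mathcal M=\mathrm{St}/\mathcal P$, and let $o$ be the class of $\bar W$. The group $O(n)$ acts isometrically on $\mathcal M$, and the stabilizer of $o$ is $G=\mathcal P\times O(n-m)$.

On a small neighborhood $\mathcal U$ of $o$ we use the representative near $\bar W$ and the coordinates $\vartheta=\log\Pi$ and $Z$. There $L\asymp|\vartheta|^2+|Z|^2$. Choose $Q(w)\in O(n)$ with $Q(w)o=w$, measurably on $\mathcal M$ and smoothly on $\mathcal U$, with $Q(o)=I$.

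Let $y$ be uniform on the sphere, let $Y$ be the class of a draw from $k_t(\bar W,y)$, and let $\kappa_t$ be the distribution of $(y,Y)$. By (2), $\kappa_t$ is $G$-invariant. Given $w_t=w$, and with $Q=Q(w)$,

$$w_{t+1}=QY,\qquad (y,Y)\sim(1+y^TQ^THQy)\,\kappa_t. \tag{7}$$

We call $Y$ the *step* and write $\mathbb E_w$ for expectation under (7). The density in (7) lies in $[\frac12,\frac32]$. Below we use only (7), the $G$-invariance of $\kappa_t$, and the uniform distribution of $w_0$.

**Normalization.** The group $G$ can have fixed points other than $o$. For $m=2$, the frame rotated by $45^\circ$ is one. The span of a fixed frame is $G$-invariant, so it is the first or the second coordinate block. The second is impossible, because $O(n-m)$ preserves no frame when $n-m=m\ge2$. All fixed points are therefore classes of $\bar WU$ with $U$ in the normalizer of $\mathcal P$ in $O(m)$.

We may replace $w_t$ by $w_tU_t$ for deterministic $U_t$ in this normalizer with $U_T=I$. This changes neither $L_T$ nor any $S_t$, and $w_0$ stays uniform. It replaces $(y,Y)$ by $(\hat U_t^Ty,\hat U_t^TYU_{t+1})$, where $\hat U_t=\operatorname{diag}(U_t,I)$. This preserves (7) and $G$-invariance. Choosing the $U_t$ backwards in time, we can thus assume:

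**(N)** If the ball of radius $\rho^2$ around some fixed point of $G$ has $\kappa_t$-mass above $\frac12$, then so has the ball of radius $\rho^2$ around $o$.

**Mean step.** Steps near $o$ are written as $Y=\Psi(B)e^A$ with skew-symmetric $A$. An element $(P,P')\in G$ maps $(A,B)$ to $(PAP^T,P'BP^T)$.

Let $\chi$ be the indicator of a $G$-invariant set of such steps, and put $b=\int\chi|B|^2d\kappa_t$. Invariance under sign changes gives $\int\chi A\,d\kappa_t=0$ and $\int\chi B\,d\kappa_t=0$. It also shows that $A_{ij}$ is uncorrelated with every quadratic monomial in $y$ except $y_iy_j$, and $B_{ki}$ with every one except $y_ky_i$.

Exchanging units $i$ and $j$ changes the sign of $A_{ij}y_iy_j$, so this term has integral zero as well. The integral of $\chi B_{ki}y_ky_i$ does not depend on $(k,i)$. Consequently

$$\mathbb E_w[\chi A]=0,\qquad \mathbb E_w[\chi B]=\eta\,(Q^TCQ)_{21},\qquad|\eta|\lesssim\sqrt b. \tag{8}$$

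Here the index $21$ denotes the lower left block, and $\eta$ does not depend on $w$. The mean velocity is thus $\eta$ times the subspace flow. The same symmetries show that, under $\chi\kappa_t$, the entries of $B$ are orthogonal and have equal second moments $b/(m(n-m))$.

**Weights.** Put $\Gamma_T^{ki}=1$. For $t=T-1,\dots,0$, let $\bar\Gamma_{t+1}=\max_{k,i}\Gamma^{ki}_{t+1}$. We call a step at time $t$ *small* if it has coordinates $(A,B)$ with

$$|A|^2+\bar\Gamma_{t+1}^2|B|^2\le\rho^2,$$

and *large* otherwise. Let $\chi_t$ be the indicator of a small step, and let $b_t,\eta_t$ be the corresponding quantities in (8). Define

$$a_t=\int\chi_t|A|^2d\kappa_t,\qquad \beta_t=a_t+\bar\Gamma_{t+1}^2b_t\le\rho^2,\qquad p_t=\int(1-\chi_t)\,d\kappa_t,$$

$$\alpha_t^{ki}=1-\eta_tg_{ki}=1+O(\rho),\qquad \Gamma_t^{ki}=\max\{1,\alpha_t^{ki}\Gamma_{t+1}^{ki}\}.$$

The weight $\Gamma_t^{ki}$ is the largest factor by which the mean steps will later amplify $Z_{ki}$.

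The *window* starts at the smallest $t_0\in\{0,\dots,T\}$ with

$$\sum_{t_0\le t<T}(\beta_t+p_t)\le3\rho^2. \tag{9}$$

Finally, we define the weighted error

$$d_t(w)=\min\Big\{\rho,\ |\vartheta|^2+\sum_{k,i}(\Gamma_t^{ki}Z_{ki})^2\Big\}$$

on $\mathcal U$, and $d_t(w)=\rho$ outside $\mathcal U$.

### 7.3 Analysis of a Small Step

Fix a time in the window, omit its index, and let $w\in\mathcal U$. The measure $\kappa$ is invariant under $B\mapsto-B$. For any function $f$ and any constant $f_*$, this gives

$$\mathbb E_w\big[\chi|f-f_*|^2\big]\ge\tfrac18\int\chi\,|f(A,B)-f(A,-B)|^2d\kappa. \tag{10}$$

**Tilt.** The increment $\Delta Z$ does not depend on $A$. It equals a linear function of $B$ plus $O(|B|^2)$, and this linear function is close to the identity on $\mathcal U$. Let $\zeta=\chi\Delta Z-\mathbb E_w[\chi\Delta Z]$. From (8) and (10) we get

$$\chi\,\Delta Z_{ki}=-\eta g_{ki}Z_{ki}+\zeta_{ki}+O(b),\qquad \mathbb E_w\zeta_{ki}^2\asymp b. \tag{11}$$

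**Angle.** The increment of $\vartheta$ is the smooth function

$$f_w(A,B)=\log\big(\Pi(Q\Psi(B))\,e^A\big)-\vartheta.$$

Put $\mu=\mathbb E_w[f_w\mid\chi=1]$, $\xi=\chi(f_w-\mu)$ and $\sigma=\int\chi|f_o|^2d\kappa$. We claim that

$$|\mu|\lesssim\beta|\vartheta|+\sqrt{\beta b}\,|Z|, \tag{12}$$

$$\mathbb E_w|\xi|^2+\beta|\vartheta|^2\asymp\sigma+b|Z|^2+\beta|\vartheta|^2,\qquad a\lesssim\sigma+b. \tag{13}$$

Let $r_w$ be $f_w$ minus its linear part in $(A,B)$, and write $h=|A|+|B|$. We have $f_w(0,0)=0$, and $f_w(A,0)=A$ whenever $\vartheta=0$. Varying first $Z$ and then $\vartheta$ therefore gives

$$|f_w-f_o|\lesssim|\vartheta|h+|Z||B|,\qquad |r_w-r_o|\lesssim|\vartheta|h^2+|Z||B|h,\qquad |r_o|\lesssim|B|h. \tag{14}$$

The linear part of $f_w$ has mean zero, by (8) and the invariance of $\Pi$. Diagonal sign matrices preserve both $\kappa$ and $(1+y^THy)\kappa$, and they conjugate the skew-symmetric matrix $f_o$. Hence $\chi f_o$ has mean zero under both measures, and $\mathbb E_o[\chi r_o]=0$. The densities (7) at $w$ and at $o$ differ by $O(|\vartheta|+|Z|)$. Together with (14) and $\mathbb E_w\chi\ge\frac12$, this proves (12).

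For (13), consider $\Pi(Q\Psi(B))-\Pi(Q\Psi(-B))$. This function is odd in $B$. It vanishes if $Z=0$, since $Q$ is then block-diagonal and $R$ is even. It therefore equals twice the horizontal derivative of $\Pi$ in direction $B$, plus $O(|Z||B|^3)$. By (6), (10) and the second moments of $B$, we obtain $\mathbb E_w|\xi|^2\gtrsim b|Z|^2$.

The first part of (13) now follows from (14) and the two inequalities

$$\mathbb E_w|\xi|^2\le\mathbb E_w\big[\chi|f_w|^2\big],\qquad \sigma\le\int\chi|f_o-\mu|^2d\kappa.$$

The second part follows from $f_o=A+O(|B|)$.

### 7.4 Special Case: Start Near the Solution

For a start in $w_s=w$ define

$$\ell=\mathbb E[L(w_T)\mid w_s=w],\qquad \Sigma=\mathbb E\Big[\sum_{s\le t<T}S(w_t)\,\Big|\,w_s=w\Big],\qquad F_s(w)=\ell+\sqrt{\ell\,\Sigma}.$$

By the Cauchy–Schwarz inequality, $F_t(w_t)$ is a supermartingale. We will show that for $s\ge t_0$ and every $w$,

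$$d_s(w)+\sum_{s\le t<T}\beta_t\lesssim F_s(w). \tag{15}$$

In this subsection we assume $d_s(w)<\rho$. All expectations are conditional on $w_s=w$.

**Stopping.** Let $N$ be the vector martingale with $N_s=0$ and increments

$$\Delta N_t=\big((\Gamma^{ki}_{t+1}\zeta_{t,ki})_{k,i},\ \xi_t,\ \mathbb E_t\chi_t-\chi_t\big).$$

Let $\tau$ be the first time with $|N_t|\ge\rho_0$, or $\tau=T+1$ if there is none. Here $\rho_0<\frac12$ is a small constant independent of $\rho$. All martingales below are stopped at $\tau$.

A large step raises the last component of $N$ to $1-O(\rho^2)$ and so stops the process. For a small step, (11) gives, with the indices $k,i$ omitted,

$$\Gamma_{t+1}Z_{t+1}=\frac{\alpha_t\Gamma_{t+1}}{\Gamma_t}\,\Gamma_tZ_t+\Gamma_{t+1}\zeta_t+O(\beta_t).$$

The fraction lies in $(0,1]$. Summation by parts and (9) therefore bound $|\Gamma_tZ_t|$ by $\sqrt\rho+2\rho_0+O(\rho^2)$ for $t<\tau$. By (12), the same bound holds for $|\vartheta_t|$. Inductively, $w_t\in\mathcal U$ for $t<\tau$, so $N$ is well defined.

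We have $\mathbb E_t|\Delta N_t|^2\lesssim\beta_t+p_t$, and hence

$$\mathbb E|N_T|^2\lesssim\rho^2,\qquad \mathbb P(\tau\le T)\lesssim\rho^2.$$

On a small step, $|\Delta N_t|\lesssim\rho$. A large step has conditional probability $O(\rho^2)$, and on it $|\Delta N_t|\lesssim1$, $\xi_t=0$ and $|\zeta_t|^2\lesssim b_t$. Thus **Lemma 1** applies, with $\nu\asymp\rho^2$, to martingales whose increments are $\xi_t$ or deterministic multiples of $\zeta_{t,ki}$.

**Size of the tilt.** Define deterministic numbers by

$$\omega_s^{ki}=Z_{s,ki}^2,\qquad \omega_{t+1}^{ki}=(\alpha_t^{ki})^2\omega_t^{ki}+b_t,\qquad \omega_t=\sum_{k,i}\omega_t^{ki}.$$

Fix $t,k,i$ and put $\Phi_q=\prod_{q\le q'<t}\alpha_{q'}^{ki}$. Let $M$ be the martingale which starts at $\Phi_sZ_{s,ki}$ and has increments $\Phi_{q+1}\zeta_{q,ki}$. By (11), $\mathbb EM_t^2\asymp\omega_t^{ki}$. On $\{t<\tau\}$,

$$|Z_{t,ki}-M_t|\lesssim\sum_q\Phi_{q+1}b_q\le\Big(\omega_t^{ki}\sum_qb_q\Big)^{1/2}\lesssim\rho\,(\omega_t^{ki})^{1/2}.$$

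Lemma 1 gives $\mathbb E[M_t^2|N_t|^2]\lesssim\rho^2\omega_t^{ki}$. Since $|N_t|\ge\rho_0$ on $\{\tau\le t\}$, that event carries only a fraction $O(\rho^2)$ of $\mathbb EM_t^2$. For small $\rho$ we conclude that

$$\mathbb E\big[|Z_t|^2;\,t<\tau\big]\asymp\omega_t,\qquad \mathbb E\big[|Z_t|^2|N_t|^2;\,t<\tau\big]\lesssim\rho^2\omega_t. \tag{16}$$

**Size of the angle.** Now let $M$ start at $\vartheta_s$ and have increments $\xi_t$. Put

$$\mathcal N=|\vartheta_s|^2+\sum_{s\le t<T}(\sigma_t+b_t\omega_t),\qquad \mathcal Q=\max_t\mathbb E\big[|\vartheta_t|^2;\,t<\tau\big],\qquad \bar\mu=\sum_{t<\min(\tau,T)}|\mu_t|.$$

On $\{t<\tau\}$ we have $|\vartheta_t-M_t|\le\bar\mu$. From (9), (12), (13) and (16) we obtain

$$\mathbb E|M_T|^2\lesssim\mathcal N+\rho^2\mathcal Q,\qquad \mathcal N\lesssim\mathbb E|M_T|^2+\rho^2\mathcal Q,\qquad \mathbb E\bar\mu^2\lesssim\rho^2(\mathcal N+\rho^2\mathcal Q).$$

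Also $\mathcal Q\le2\mathbb E|M_T|^2+2\mathbb E\bar\mu^2$. For small $\rho$, these inequalities give $\mathcal Q\lesssim\mathcal N$, $\mathbb E|M_T|^2\asymp\mathcal N$ and $\mathbb E\bar\mu^2\lesssim\rho^2\mathcal N$.

By (13) and the second part of (16),

$$\sum_t\mathbb E\big[|N_t|^2|\xi_t|^2;\,t<\tau\big]\lesssim\rho^2\sum_t(\sigma_t+b_t\omega_t)+\rho^2\mathcal Q\lesssim\rho^2\mathcal N.$$

Lemma 1 thus yields $\mathbb E[|M_T|^2;\,\tau\le T]\lesssim\rho^2\mathcal N$. It follows that $\mathbb E[|\vartheta_T|^2;\,T<\tau]\gtrsim\mathcal N$. With (16), we have shown

$$\ell\gtrsim\mathcal N+\omega_T,\qquad \Sigma\gtrsim\sum_{s\le t<T}\omega_t. \tag{17}$$

**Balance.** Either $\alpha_t^{ki}\Gamma^{ki}_{t+1}=\Gamma^{ki}_t$, or $\Gamma^{ki}_t=1$ and $(\alpha^{ki}_t\Gamma^{ki}_{t+1})^2\ge1-2g_{ki}|\eta_t|$. In both cases

$$(\Gamma^{ki}_{t+1})^2\omega^{ki}_{t+1}\ge(\Gamma^{ki}_t)^2\omega^{ki}_t+(\Gamma^{ki}_{t+1})^2b_t-2g_{ki}|\eta_t|\,\omega^{ki}_t.$$

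We sum over $t,k,i$ and use $\Gamma^{ki}_T=1$, $|\eta_t|\lesssim\sqrt{b_t}$ and (17):

$$\begin{aligned}\sum_{k,i}(\Gamma_s^{ki}Z_{s,ki})^2+\sum_t\bar\Gamma_{t+1}^2b_t&\lesssim\omega_T+\sum_t\sqrt{b_t}\,\omega_t\\&\le\omega_T+\Big(\sum_tb_t\omega_t\Big)^{1/2}\Big(\sum_t\omega_t\Big)^{1/2}\lesssim F_s(w).\end{aligned}$$

By (13), the remaining terms of (15) satisfy $|\vartheta_s|^2+\sum a_t\lesssim\mathcal N+\sum b_t\lesssim F_s(w)$. This proves (15) for $d_s(w)<\rho$.

### 7.5 General Case: Arbitrary Start

Let $d_s(w)=\rho$. Let $\tau'$ be the first time $t\ge s$ with $d_t(w_t)<\rho$, or $\tau'=T$ if there is none. By section 7.4, and because $F_T=L\gtrsim d_T$, we have $F_{\tau'}(w_{\tau'})\gtrsim d_{\tau'}(w_{\tau'})$.

Suppose a small step at time $t$ ends in a point with $d_{t+1}<\rho/4$. It then starts in $\mathcal U$, and it changes $\vartheta$ and each $\Gamma_{t+1}^{ki}Z_{ki}$ by $O(\rho)$. Since $\Gamma^{ki}_t\le(1+O(\rho))\Gamma^{ki}_{t+1}$, its starting point has $d_t<\rho$.

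Consequently $d_{\tau'}(w_{\tau'})\ge\rho/4$ if all steps from time $s$ on are small. By (9), this event has probability at least $\frac12$. Optional stopping gives $F_s(w)\gtrsim\rho$, which is (15) in this case.

### 7.6 Analysis of a Large Step

There is a $d_*\in(0,\rho)$, depending only on $m$, $H$ and $\rho$, such that for all $t<T$ and all $w$,

$$\mathbb P\big(d_{t+1}(w_{t+1})\ge d_*\mid w_t=w\big)\gtrsim p_t. \tag{18}$$

To see this, let $\mathcal D=\{Y:d_{t+1}(Q(w)Y)<d_*\}$. This set has diameter $O(\sqrt{d_*})$. By (7), it suffices to show $\kappa_t(\mathcal D^c)\gtrsim p_t$. This is clear if $\kappa_t(\mathcal D)\le\frac12$.

Otherwise $\mathcal D$ meets each of its $G$-translates, so $G$ moves its points by $O(\sqrt{d_*})$. By compactness, for small $d_*$ the set $\mathcal D$ lies within distance $\rho^2$ of a fixed point of $G$. By (N), it then lies in the ball of radius $2\rho^2$ around $o$. It follows that $w$ is within $O(\rho^2)$ of $o$.

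Large steps outside this ball belong to $\mathcal D^c$. Large steps inside it satisfy $\bar\Gamma_{t+1}|B|\ge\rho/2$. Choose $(k,i)$ with $\Gamma_{t+1}^{ki}=\bar\Gamma_{t+1}$. By $G$-invariance, a fraction at least $1/(m(n-m))$ of the large steps inside the ball has $B_{ki}$ as an entry of largest modulus.

For such a step, $(A,B)$ and $(A,-B)$ lead to values of $\bar\Gamma_{t+1}Z_{ki}$ which differ by $\gtrsim\rho$. For small $d_*$, at most one of the two steps lies in $\mathcal D$. This proves (18).

### 7.7 Summary

By the minimality of $t_0$ and since $\beta_t\le\rho^2$, one of three cases occurs.

1. $t_0=0$. The uniform start has $d_0(w_0)=\rho$ with probability at least $\frac12$. Then (15) gives $\mathbb EF_0(w_0)\gtrsim\rho$.
2. $\sum_{t\ge t_0}\beta_t>\rho^2$. Then (15) gives $F_{t_0}\gtrsim\rho^2$ everywhere.
3. $t_0>0$ and $\sum_{t\ge t_0-1}p_t>\rho^2$. By (18), with probability $\gtrsim\rho^2$ there is a time $t\in[t_0,T]$ with $d_t(w_t)\ge d_*$. At the first such time, (15) gives $F_t(w_t)\gtrsim d_*$.

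In each case the supermartingale property bounds $\mathbb EF_0(w_0)$ from below by a positive constant depending only on $m$ and $H$. On the other hand, $L$ is bounded, so

$$\mathbb EF_0(w_0)\le L_T+\Big(L_T\sum_{t<T}S_t\Big)^{1/2}\lesssim\Big(L_T\Big(1+\sum_{t<T}S_t\Big)\Big)^{1/2}.$$

This proves Theorem 1. ∎

## 8 Derivation of a Rule with the Optimal Rate

### 8.1 The Rule

Equation (8) shows that the mean step cannot be relied on to orient the weight vectors within the subspace. We use the variance of the step instead. With $\eta_t=\gamma/\sqrt{t+1}$, one step is as follows.

1. Choose a unit $j$ uniformly, and a unit vector $u$ uniformly in the orthogonal complement of the columns of $W$. Put $y=w_j^Tx$ and $z=u^Tx$.
2. Replace $w_j$ by $w_j\cos\phi+u\sin\phi$, where
$$\phi=\eta_t\Big(yz+\sqrt{2-y^2-y^2z^2}\Big).$$
3. Choose an ordered pair $i\ne l$ uniformly and multiply $W$ from the right by $\exp\big(\eta_t^{3/2}(e_ie_l^T-e_le_i^T)\big)$.

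Since $|x|\le1$, the square root is at least $1$. The rule keeps $W$ orthonormal and satisfies (2); a sign change of $w_j$ is matched by a sign change of $u$. The third operation only serves to leave saddle points.

The vectors $u$ and $-u$ are equally likely. Given $W$ and $j$, we therefore have

$$\mathbb E[\phi\,u]=\frac{\eta_t}{n-m}(I-WW^T)Cw_j,\qquad \mathbb E[\phi^2uu^T]=\frac{\eta_t^2\,(2-w_j^TCw_j)}{n-m}(I-WW^T). \tag{19}$$

The mean is the subspace flow, and units with a smaller response receive more noise. Both moments depend on the data only through $C$.

### 8.2 Fast Dynamics: The Subspace

We apply **Lemma 2** to $W_tW_t^T$ on the Grassmann manifold, with $h_t=\varepsilon_t=\eta_t$. By (19), the drift is the gradient of a positive multiple of $\operatorname{tr}\{CWW^T\}$. The normalized noise and remainder are bounded. Comparing $u$ with $-u$ shows that the square root in $\phi$ makes the noise non-degenerate.

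The critical points are the invariant subspaces of $C$. The principal one is a non-degenerate maximum. Every other one contains an eigenvector with eigenvalue at most $\lambda_{m+1}$ and is orthogonal to one with eigenvalue at least $\lambda_m$. Rotating the first towards the second gives a positive second derivative.

For every integer $p\ge1$, Lemma 2 thus gives

$$\mathbb E_sS(W_t)^p\le K_p\,\eta_t^p\qquad\text{for large }s\text{ and }t\ge s+s^{2/3}. \tag{20}$$

The constant $K_p$ does not depend on $\gamma$.

### 8.3 Slow Dynamics: The Eigenvectors

**Drift.** For $|Z|\le1$, we expand $\Pi(W_{t+1})$ in $\phi$. The linear term is $O(\eta_t|Z|)$ by (6). It has mean zero, by (19) and the invariance of $\Pi$.

By (19), the mean of the quadratic term is $\eta_t^2$ times a smooth function of $(Z,\Pi)$. This function is even in $Z$, since the reflection $\operatorname{diag}(I,-I)$ preserves $C$ and $\Pi$. It therefore differs by $O(|Z|^2)$ from its value at $Z=0$.

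At $W=\bar WU$, the second operation of the rule leaves $U$ unchanged and produces the tilt $Z_{ki}=u_kU_{ij}\tan\phi$. Put $D=\operatorname{dg}\{W^TCW\}$. By (5) and (19), the value at $Z=0$ is $\Omega U$, where

$$\Omega_{il}=c_{il}\,(\lambda_i-\lambda_l)\,(UDU^T)_{il},\qquad c_{il}=\frac1{2m(n-m)}\sum_k\frac1{g_{ki}+g_{kl}}>0.$$

Consider (1) as a function $J(U)$ on $O(m)$. Its derivative in a direction $AU$, with skew-symmetric $A$, is

$$\sum_{i<l}(\lambda_i-\lambda_l)(UDU^T)_{il}A_{il}.$$

Hence $\Omega U$ is the gradient of $J$ in the metric $\|AU\|^2=\sum_{i<l}A_{il}^2/c_{il}$. Möller's objective function appears as the potential of the noise-induced drift.

The third operation multiplies $\Pi$ from the right by a random rotation, which changes the mean by $O(\eta_t^3)$. For $\Pi_t=\Pi(W_t)$ we obtain

$$\Pi_{t+1}-\Pi_t=\eta_t^2\operatorname{grad}J(\Pi_t)+\eta_t^{3/2}\xi_t+\eta_t^3r_t, \tag{21}$$

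where $\mathbb E_t\xi_t=0$ and $|\xi_t|^2+|r_t|\lesssim1+|Z_t|^2/\eta_t$. The third operation also makes $\xi_t$ non-degenerate in all tangent directions.

**Critical points.** We recall the analysis of $J$ (Möller, 2020a, section 8; Li and Feng, 2026). Let $M=U^T\operatorname{diag}(\lambda_1,\dots,\lambda_m)U$. If columns $i$ and $l$ are rotated by an angle $\theta$, then $J$ equals a constant plus

$$\tfrac18\big((M_{ii}-M_{ll})\cos2\theta+2M_{il}\sin2\theta\big)^2.$$

At a critical point, $M_{il}(M_{ii}-M_{ll})=0$ for all pairs. If some off-diagonal $M_{il}$ is nonzero, the second derivative for that pair is positive. Otherwise $U\in\mathcal P$. There the second-order change along $Ue^A$ is $-\frac12\sum_{i<l}(M_{ii}-M_{ll})^2A_{il}^2$, so these points are non-degenerate maxima.

**Rate.** We apply Lemma 2 to (21) from time $T_0=\lceil\sqrt T\rceil$ to time $T$, with $h_t=\eta_t^2$, $\varepsilon_t=\eta_t$, $p=2$ and $q=16$.

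Let $\tau$ be the first $t\ge T_0$ with $S(W_t)>\eta_t^{31/32}$. Markov's inequality and (20), with a large exponent, give $\mathbb P(\tau\le T)=O(1/T)$. From time $\tau$ on, we continue $\Pi_t$ by exact gradient flow over time $h_t$, followed by the third operation. If $\tau=T_0$, we start this continuation at $I$. The modified process still has the form (21), with bounded $\xi_t,r_t$ from time $\tau$ on.

Condition (ii) of the lemma has been shown. For (iii), consider a time interval starting at $s$. The terms with $t\ge s+s^{2/3}$ are bounded by (20). The earlier terms contribute

$$\lesssim\sum_{s\le t<s+s^{2/3}}\eta_t^2\,\eta_t^{-1/2}\lesssim\gamma^{3/2}s^{-1/12},$$

which is at most $1$ for large $T$. Thus (ii) and (iii) hold with constants independent of $\gamma$, and the constant $K$ of the lemma does not depend on $\gamma$.

Finally, $\varepsilon_t/\varepsilon_{t+1}\le\exp(h_t/(2\gamma^2))$ and $\sum h_t\sim\gamma^2\log(1/\eta_T)$. Condition (i) therefore holds for $\gamma^2\ge2K$ and large $T$.

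For $|Z|\le1$ we have $L\lesssim\operatorname{dist}(\Pi,\mathcal P)^2+S$. Lemma 2 and (20) now give $L_T=O(\eta_T)$. This proves Theorem 2. ∎

### 8.4 Comparison with Weighted and Two-Vector Rules

Let $1\le m\le n$, $|x|\le1$ and $\lambda_1>\dots>\lambda_n>0$. Consider the step

$$W\mapsto W+\frac{\gamma}{t+1}\big(xx^TWD-WDW^Txx^TW+\Delta\big),$$

followed by exact back-projection, where $\Delta$ is a uniformly random unit tangent vector.

If $D$ is a fixed diagonal matrix with distinct positive entries, the mean is Xu's weighted rule. If $D=\operatorname{dg}\{W^Tx'x'^TW\}$ for a second, independent data vector $x'$, the mean is N2S and the rule is fully symmetric.

Both means are gradients in the canonical metric. Their local maxima consist of principal eigenvectors and are non-degenerate. All other critical points have a direction of positive second derivative (Möller, 2020a, sections 8 and 9.3). Lemma 2 with $h_t=\varepsilon_t=\gamma/(t+1)$ and $T_0=\lceil\sqrt T\rceil$ gives $L_T=O(1/T)$ for large $\gamma$. This applies in particular to $\mu_H$.

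## 9 Unresolved Issues

### 9.1 Major Issues

Theorem 1 assumes that the orthonormal matrix $W$ is the entire state. It does not cover rules with eigenvalue estimates or lateral weights. Nor does it cover rules without back-projection, which can store information in $W^TW$. We do not know the smallest additional state which restores the rate $1/t$.

The rate $t^{-1/2}$ is a worst case over distributions. For special data, higher moments can reveal the eigenvectors. For Gaussian data, we have a lower bound in terms of the eigenvalue gap only for $m=n$.

### 9.2 Minor Issues

We have not tracked the dependence of the constants in Theorems 1 and 2 on the dimensions and the gaps. The rule of section 8.1 is designed to establish the optimal rate, and its practical performance has not been tested.

## 10 Conclusion

Fixed weight factors can be removed from averaged PCA rules, but in online learning their removal has a price. Identical units which store only orthonormal weights and see one vector at a time must accumulate subspace error in order to learn eigenvectors. Their optimal worst-case error is $t^{-1/2}$ instead of $1/t$ for $1<m<n$. For $m=n$ there is no subspace error to accumulate, and on the distributions $\mu_H$ nothing is learned.

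These limits hold for every objective function and every learning-rate schedule. The objective function (1) nevertheless underlies the optimal rules: it is the potential of the slow drift with one data vector per step, and its gradient gives the rate $1/t$ with two.

## A Lemmata

### A.1 Martingales

**Lemma 1.** *Let $M$ and $N$ be bounded vector martingales on $\{s,\dots,T\}$ with $N_s=0$. Suppose that $\mathbb E_t|\Delta N_t|^2\le\nu_t$ for deterministic $\nu_t$ with $\sum\nu_t\le\nu$, and that $\mathbb E_t[|\Delta M_t|^2|\Delta N_t|^2]\le\nu\,\mathbb E_t|\Delta M_t|^2$. Then*

$$\mathbb E\big[|M_T|^2|N_T|^2\big]\le8\nu\,\mathbb E|M_T|^2+4\sum_t\mathbb E\big[|N_t|^2|\Delta M_t|^2\big].$$

*Proof.* Expand $|M_t+\Delta M_t|^2|N_t+\Delta N_t|^2-|M_t|^2|N_t|^2$. The terms linear in the increments have conditional mean zero. Put $x=|M_t||\Delta N_t|$, $y=|N_t||\Delta M_t|$ and $z=|\Delta M_t||\Delta N_t|$. The other terms are at most

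$$x^2+y^2+z^2+4xy+2xz+2yz\le4(x^2+y^2+z^2).$$

Take expectations and sum over $t$. Both $\mathbb E|M_t|^2$ and $\sum_t\mathbb E|\Delta M_t|^2$ are at most $\mathbb E|M_T|^2$, which gives the claim. ∎

### A.2 Perturbed Gradient Flows

The next lemma allows degenerate and non-isolated saddle points, as (1) requires. Measuring the distance from an invariant manifold to show escape from a saddle follows Pemantle (1990).

**Lemma 2.** *Let $\mathcal X$ be a compact analytic submanifold of a Euclidean space, with an analytic Riemannian metric and an analytic function $J$. Let $\mathcal T$ be a finite set of non-degenerate local maxima of $J$. Suppose that the Hessian has a positive eigenvalue at every other critical point. Given $p\ge2$, $q=8p$ and $c_1,K_1>0$, there are $K$ and $\varepsilon_*>0$ with the following property.*

*Let $X_t\in\mathcal X$, $T_0\le t\le T$, be an adapted process with*

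$$X_{t+1}-X_t=h_t\operatorname{grad}J(X_t)+\sqrt{h_t\varepsilon_t}\,\xi_t+h_t\varepsilon_tr_t,\qquad\mathbb E_t\xi_t=0.$$

*Here $0<h_t\le\varepsilon_t$ are deterministic, $\varepsilon_t$ is non-increasing, and $\varepsilon:=\varepsilon_T\le\varepsilon_*$. Assume:*

*(i) $\sum_{T_0\le t<T}h_t\ge K\log(1/\varepsilon)$ and $\varepsilon_t\le e^{h_t/K}\varepsilon_{t+1}$;*

*(ii) $\mathbb E_t(e\cdot\xi_t)^2\ge c_1$ for all unit vectors $e$ tangent at $X_t$;*

*(iii) $\sum_{s\le t<s'}h_t\,\mathbb E_s(|\xi_t|^{2q}+|r_t|^q)\le K_1$ whenever $\sum_{s\le t<s'}h_t\le2$.*

*Then $\mathbb E_{T_0}\operatorname{dist}(X_T,\mathcal T)^p\le K\varepsilon^{p/2}$.*

*Proof.* Going backwards from $T$, cut time into blocks, closing each block as soon as its sum of $h_t$ reaches $1$. We use only the last $k_*=\lceil K'\log(1/\varepsilon)\rceil$ blocks. The constant $K'$ is chosen below, and $K$ is then taken much larger than $K'$. By (i), these blocks exist and $\varepsilon_t\le\sqrt\varepsilon$ on them.

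Let $x_0,\dots,x_{k_*}$ be the values of the process at the block boundaries, and let $\bar\varepsilon_k$ be the corresponding values of $\varepsilon_t$. Let $\varphi_\tau$ be the gradient flow, extended smoothly to the ambient space and constant along normals near $\mathcal X$. Put $\varphi=\varphi_1$ and $\Delta_k=x_{k+1}-\varphi(x_k)$.

*One block.* Let $\tau_t$ be the sum of the step sizes from $t$ to the end of the block. Taylor's formula gives

$$\varphi_{\tau_{t+1}}(X_{t+1})-\varphi_{\tau_t}(X_t)=\sqrt{h_t\varepsilon_t}\;D\varphi_{\tau_t}(X_t)\,\xi_t+O\big(h_t\varepsilon_t(1+|\xi_t|^2+|r_t|)\big).$$

We sum over the block and use (iii) and Burkholder's inequality. Conditionally on the past at the start of the block, this yields

$$\Delta_k=\sqrt{\bar\varepsilon_k}\,M_k+O_{L^q}(\bar\varepsilon_k),\qquad\mathbb EM_k=0,\qquad\|M_k\|_{L^q}\lesssim1. \tag{22}$$

The same estimate for partial sums shows that $\varphi_{\tau_t}(X_t)$ is close to $\varphi(x_k)$ with probability at least $\frac12$. In that event, for a unit vector $e$ tangent at $\varphi(x_k)$, the vector $D\varphi_{\tau_t}(X_t)^Te$ is tangent at $X_t$ and has length $\gtrsim1$. Hence (ii) gives $\mathbb E(e\cdot M_k)^2\gtrsim1$.

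By (22), the event $\mathcal G$ that all $|\Delta_k|\le\varepsilon^{1/8}$ fails with probability $O(k_*\varepsilon^p)$.

*Leaving a saddle.* Let $x\notin\mathcal T$ be critical. The derivative $D\varphi(x)$ is self-adjoint and has an eigenvalue above $1$. By the center-stable manifold theorem (Shub, 1987), there is a locally invariant $C^2$ manifold through $x$, tangent to the sum of the eigenspaces with eigenvalue at most $1$.

Write this manifold as $\{y=0\}$, where $y$ is the unstable coordinate minus the graph function. Then $y$ is a $C^2$ submersion. On a small ball $\mathcal O$ around $x$ it satisfies $|y\circ\varphi|\ge\lambda|y|$ for some $\lambda>1$.

Put $Y_k=|y(x_k)|/\sqrt{\bar\varepsilon_k}$. For $x_k\in\mathcal O$, project $y(x_{k+1})$ on the direction of $y(\varphi(x_k))$, or on any direction if this vector is zero. This gives

$$Y_{k+1}\ge\lambda Y_k+\zeta_k.$$

Conditionally, $\zeta_k$ has mean $O(\sqrt{\bar\varepsilon_k})$, variance $\gtrsim1$ and bounded fourth moment. Hence $\zeta_k\ge c_2$ with conditional probability at least $c_2$, for a constant $c_2>0$.

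Let $V_k=\min\{1,R/Y_k\}$ until the process leaves $\mathcal O$, and $V_k=0$ afterwards. If $Y_k\ge R$, Chebyshev's inequality bounds the conditional mean of $V_{k+1}$ by $(\lambda^{-1/2}+O(R^{-2}))V_k$. Fix $R$ so that this factor is below $1$. Then $V$ is a supermartingale. If $Y_k<R$, then $V_{k+j}\le\frac12$ with probability at least $c_2^j$, where $j=\lceil2R/c_2\rceil$.

So the mean of $V$ shrinks by a fixed factor every $j$ blocks. Inside $\mathcal O$ we have $V_k\gtrsim\sqrt\varepsilon$. The process therefore leaves $\mathcal O$ within $O(\log(1/\varepsilon))$ blocks, except with probability $\varepsilon^p$.

A non-critical point is not fixed by $\varphi$. It thus has a ball around it which, on $\mathcal G$, is left after one block.

*Bounded length.* The function $J$ has finitely many critical values. The Łojasiewicz (1963) gradient inequality and compactness give an $\alpha\in(0,1)$ with

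$$|\operatorname{grad}J|\gtrsim\operatorname{dist}(J,\{\text{critical values}\})^{1-\alpha}.$$

Integration along the flow yields $|\varphi(x)-x|\le\psi(J(\varphi(x)))-\psi(J(x))$ for a bounded $\alpha$-Hölder function $\psi$. On $\mathcal G$, telescoping gives

$$\sum_k|x_{k+1}-x_k|\le\sup\psi-\inf\psi+O(k_*\varepsilon^{\alpha/8}).$$

For small $\varepsilon$, this is bounded independently of $K'$.

*Convergence.* Let $\mathcal V$ be a union of small open Riemannian balls around the points of $\mathcal T$, on which $\varphi$ contracts the distance to $\mathcal T$ by a factor $\theta<1$. Cover the complement of $\mathcal V$ by finitely many of the balls constructed above, with their radii halved.

Each passage from a halved ball out of the full ball adds a fixed length. On $\mathcal G$ there are therefore only boundedly many passages. For large $K'$, the process enters $\mathcal V$ within $k_*/2$ blocks, except with probability $O(k_*\varepsilon^p)$. On $\mathcal G$ it then stays there, and

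$$\operatorname{dist}(X_T,\mathcal T)\lesssim\theta^{k_*/2}+\sum_k\theta^{k_*-k}|\Delta_k|.$$

By (22) and (i), $\|\Delta_k\|_{L^p}\lesssim\sqrt\varepsilon\,e^{(k_*-k)/K}$. For large $K'$ and $K$, the right-hand side has $L^p$ norm $O(\sqrt\varepsilon)$, with a constant independent of $K$. The exceptional events contribute $O(k_*\varepsilon^p)\le\varepsilon^{p/2}$ to the $p$-th moment. ∎
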